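\documentclass[mlabstract]{jmlr}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Converse and Sharp Margins for Target Geometry]{A Stable Converse to ETF
Target Invariance, and Sharp Margins for Compressed Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}

\begin{document}
\maketitle

\begin{abstract}
Analytic continual learners regress frozen features onto one target vector per
class. Sezer (2026) proved that Simplex Equiangular Tight Frame (ETF) targets
give the same predictions as one-hot targets. That theorem is a sufficient
condition, concerns one readout, and excludes compressed frames, whose dimension
$m$ is below $K-1$ for $K$ classes. We extend it to all targets and all
readouts by studying the largest one-hot margin that a recoding can overturn.
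Under the correlation readout, this margin equals the distance of the target
Gram matrix from the ETF form, up to absolute constant factors. For compressed
frames it is at least $2\mu-O(\mu^2)$ under every affine readout and at least
$\sqrt3\,\mu-O(\mu^2)$ under every readout, where $\mu$ is the Welch bound for
$K$ vectors in $\R^{m+1}$. Both leading constants are optimal. In particular,
the coherence guarantee of Zhang and Scott for label embeddings is
asymptotically the best possible for affine readouts, but it can be beaten by
others: when $1\ll K-m\ll K$, suitable targets with a one-versus-one readout
improve on it by exactly the factor $\sqrt3/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Analytic continual learning} \citep{zhuang2022} maintains a
ridge-regression head on a frozen backbone, usually with one-hot targets.
\textbf{Neural Collapse} \citep{papyan2020} suggests using the vertices of a
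Simplex ETF instead. \citet{sezer2026} showed that this substitution has no
effect: if the target Gram matrix is $\alpha I+\beta\one\one^\top$ with
$\alpha>0$, every prediction is the one-hot prediction. The theorem leaves open
what happens for other Gram matrices and other readouts, and that paper treats
compressed frames only experimentally.

\textbf{Label embedding} theory gives partial answers. Some error is
unavoidable below dimension $K-1$ \citep{ramaswamy2016,nueve2024}. In the other
direction, \citet{zhang2025} prove that unit-norm targets of coherence $\nu$
lose nothing when the posterior margin exceeds $2\nu/(1+\nu)$. Lower bounds for
related sketching problems are known up to constant factors \citep{li2018}.
These results do not identify the smallest margin achievable in a given
dimension.

In \S\ref{sec:thm} we prove a two-sided form of the invariance theorem,
together with lower bounds for every compressed frame. In \S\ref{sec:sharp} we
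match the lower bounds asymptotically, including the constants. The optimal
constant turns out to depend on whether the readout is affine
(Appendix~\ref{sec:related} gives the comparison with earlier work).

\section{Preliminaries}
\label{sec:prelim}

Let $K\geq2$, let $Y$ be the one-hot label matrix, and let $A\in\R^{m\times K}$
have the target $a_c$ of class $c$ as its $c$-th column. Following
\citet{sezer2026}, a fitting rule is \emph{target-linear} if it maps a target
matrix $E$ to weights $ME$, with $M$ independent of $E$. Ridge regression and
its weighted and recursive versions are examples. At a feature vector $\phi$,
write $s=(MY)^\top\phi\in\R^K$ for the one-hot scores. The head fitted to the
targets $YA^\top$ then outputs
\[
  (MYA^\top)^\top\phi=As .
\]
Every $s\in\R^K$ can occur: ridge regression with penalty $\lambda$ on the $K$
samples $(e_c,c)$ has $MY=I/(1+\lambda)$.

A \emph{readout} is any map $D$ from $\R^m$ to nonempty sets of classes. It is
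\emph{affine} if $D(z)=\arg\max_c(Cz+b)_c$ for some $C\in\R^{K\times m}$ and
$b\in\R^K$, with ties either retained or broken in a fixed order.
Nearest-target decoding is affine, and so is the \emph{correlation readout}
$D_A(z)=\arg\max_c\langle a_c,z\rangle$. We write $\Delta$ for the probability
simplex in $\R^K$, $\|\cdot\|_{\max}$ for the largest absolute entry of a
matrix, and $t_+=\max(t,0)$.

\section{The two-sided invariance theorem}
\label{sec:thm}

The \emph{margin} of $s\neq0$ is $\gamma(s)=(s_{(1)}-s_{(2)})/\|s\|_1$, where
$s_{(1)}\geq s_{(2)}$ are its two largest entries. On $\Delta$ this is the usual
gap between the two most likely classes. We measure failure of invariance by
\[
  \delta(A,D)=\sup\bigl\{\gamma(s):s\neq0,\ D(As)\neq\arg\max\nolimits_c s_c\bigr\},
  \qquad \sup\emptyset=0 .
\]
Thus the recoded head agrees with the one-hot head at every input whose margin
exceeds $\delta(A,D)$. Let $\delta_\Delta(A,D)\leq\delta(A,D)$ be the same
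supremum over $s\in\Delta$ only. We prove all lower bounds for $\delta_\Delta$
and all upper bounds for $\delta$.

Two quantities control these margins. The first is the distance from the ETF
form,
\[
  \eta(A)=\inf_{\alpha>0,\ \beta\in\R}
  \bigl\|\alpha^{-1}A^\top A-I-\beta\one\one^\top\bigr\|_{\max}.
\]
The second, defined for $m\leq K-2$, is the Welch bound in dimension $m+1$:
\[
  \mu=\sqrt{\frac{r}{(m+1)(K-1)}},\qquad r=K-1-m .
\]
Here $r$ is the number of dimensions by which the frame falls short of a
Simplex ETF.

\begin{theorem}[Two-sided target-geometry invariance]
\label{thm:main}
Let $A\in\R^{m\times K}$ be arbitrary.

\emph{(i)} The correlation readout satisfies
\[
  \eta(A)/18\;\leq\;\delta_\Delta(A,D_A)\;\leq\;\delta(A,D_A)\;\leq\;2\eta(A).
\]
It reproduces the one-hot prediction for every $s$ if and only if
$A^\top A=\alpha I+\beta\one\one^\top$ for some $\alpha>0$ and $\beta\in\R$.

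\emph{(ii)} If $m\leq K-2$, every affine readout $D$ satisfies
\[
  \delta_\Delta(A,D)\;\geq\;\Bigl(\frac1{2\mu}+613\Bigr)^{-1}=2\mu-O(\mu^2).
\]

\emph{(iii)} If $m\leq K-2$, every readout $D$ satisfies
\[
  \delta_\Delta(A,D)\;\geq\;\Bigl(\frac1{\sqrt3\,\mu}+5\Bigr)^{-1}
  =\sqrt3\,\mu-O(\mu^2).
\]
\end{theorem}

The theorem of \citet{sezer2026} is the ``if'' statement in
part~(i).\footnote{Appendix~\ref{app:proofs} contains the proofs of all
results.} Since the lower bounds are witnessed by probability vectors, they
persist with unlimited data and an unrestricted regression model.

\begin{corollary}[Compression has an irreducible cost]
\label{cor:risk}
Let $m\leq K-2$, let $D$ be single-valued, and let $t\geq0$ be smaller than the
bound in Theorem~\ref{thm:main}(iii), or in (ii) if $D$ is affine. For every
$A$ there is a distribution with posterior margin above $t$ everywhere, on which
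the population least-squares fit to the targets $A$, read out by $D$, has excess
classification risk above $t$.
\end{corollary}

For example, the largest compressed frames tested by \citet{sezer2026} have
$K=100$ and $m=32$. At that size, every frame and every readout has worst-case
excess risk above $0.11$.

\section{Optimal frames and the one-versus-one gap}
\label{sec:sharp}

The two constants in Theorem~\ref{thm:main} reflect a real difference between
readouts. Let $\delta^*_{\mathrm{aff}}(m,K)$ be the infimum of $\delta(A,D)$
over $A\in\R^{m\times K}$ and affine $D$, and let $\delta^*_{\mathrm{all}}(m,K)$
be the infimum over all $A$ and all $D$.

\begin{theorem}[Both constants are optimal]
\label{thm:sharp}
\emph{(a)} If $r\to\infty$ and $r/K\to0$, then $\mu\sim\sqrt r/K$ and
\[
  \delta^*_{\mathrm{aff}}(m,K)=(2+o(1))\frac{\sqrt r}{K},\qquad
  \delta^*_{\mathrm{all}}(m,K)=(\sqrt3+o(1))\frac{\sqrt r}{K}.
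\]
\emph{(b)} If $K/m\to\infty$ and $K\leq m^{3/2}/2$, then $\mu\sim1/\sqrt m$ and
\[
  \delta^*_{\mathrm{aff}}(m,K)=\frac{2+o(1)}{\sqrt m}.
\]
The same formulas hold with $\delta_\Delta$ in place of $\delta$. In both
regimes the affine optimum is attained asymptotically by the correlation
readout on unit-norm targets of coherence $(1+o(1))\mu$.
\end{theorem}

For these targets the threshold $2\nu/(1+\nu)$ of \citet{zhang2025} is
$(2+o(1))\mu$. No choice of norms, angles, biases or decoding matrix improves
its leading constant.

The readout attaining $\sqrt3$ uses a separate linear test for each pair of
classes and returns the class that wins all its comparisons. The source of the
gain can be seen in the lower-bound proofs. An affine readout is limited by the
\emph{range} of the interference between classes, which is at least $2$ standard
deviations, with equality for a symmetric two-point law. An arbitrary readout
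is limited through the \emph{mean absolute difference}, which is at most
$2/\sqrt3$ standard deviations, with equality for a uniform law. Accordingly, we
build the kernel of $A$ from vectors whose inner products are close to uniformly
distributed, in place of an equiangular system.

\section{Conclusion}

The ETF form of the Gram matrix characterizes exact invariance, and it does so
stably, with constants independent of the number of classes. Below dimension
$K-1$ every readout overturns margins of the order of the Welch bound. The best
universal constant is $2$ for affine readouts and $\sqrt3$ for arbitrary ones.

\appendix

\section{Related work}
\label{sec:related}

\textbf{Exact invariance.} The target-linear framework and the sufficiency of
the ETF form are from \citet{sezer2026}. A Gram-matrix description of encoded
ridge heads also appears in \citet{hier2026}. For binary output codes, the link
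between Bayes consistency and equidistant codewords goes back to
\citet{james1998}, so the exact converse has a precedent. The contribution of
Theorem~\ref{thm:main}(i) is its quantitative, dimension-free form.
\citet{kumoi2026} studies consistency and reversal margins for product decoding
of binary codes.

\textbf{Low-dimensional targets.} \citet{ramaswamy2016} show that a calibrated
convex surrogate for the $0$--$1$ loss needs $K-1$ dimensions.
\citet{nueve2024} show that lower-dimensional polytope embeddings can predict a
class of probability zero, and recover consistency under low noise. The closest
quantitative result is the upper bound of \citet{zhang2025}, whose irreducible
excess-risk term and margin threshold are both $2\nu/(1+\nu)$. They also allow
complex targets, which we count by real dimension. We supply the matching lower
bound for affine readouts and a strictly smaller optimal margin threshold for
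general ones.

\textbf{Sketching and widths.} Approximating every coordinate of $s$ from $As$
is the point-query problem \citep{nelson2012}, closely tied to widths of
octahedra \citep{melkman1984}. \citet{li2018} prove that finding
$\epsilon$-heavy hitters of nonnegative vectors requires $\Omega(\epsilon^{-2})$
rows. The order $m^{-1/2}$ is therefore familiar from this literature. To our
knowledge, the sharp constants for recovering only the top class, and the
separation between the two kinds of readout, are new.

\textbf{Borrowed techniques.} The trace estimate is the one behind the bound of
\citet{welch1974}. Producing indistinguishable inputs by projecting sparse
vectors onto the kernel is due to Gluskin and Ganguly; see \citet{nelson2012}.
Inequality~\eqref{eq:gini} is the classical bound on Gini's mean difference. The
frames attaining the affine optimum are assembled from known constructions
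\citep{fickus2012,wocjan2005,bukh2020}. From \citet{bukh2020} we also take the
idea of designing the kernel and repeating its rows. The $\sqrt3$ construction
uses Archimedes' theorem on projections of the sphere and a standard
Kashin-type estimate for random signs.

\section{Limitations}

All results are worst-case statements, and we report no experiments. We
determine $\delta^*_{\mathrm{all}}$ asymptotically only in regime~(a) of
Theorem~\ref{thm:sharp}. In regime~(b) we place its constant between $\sqrt3$
and $2$, and outside the two regimes we do not claim that the lower bounds are
tight. The constants $18$, $613$ and $5$ are not optimized. In particular,
Theorem~\ref{thm:main}(ii) improves numerically on (iii) only for very small
$\mu$. The $\sqrt3$ construction is probabilistic and asymptotic.

\section{Proofs}
\label{app:proofs}

When $m\leq K-2$, fix an $r$-dimensional subspace
$V\subseteq\ker A\cap\one^\perp$ and let $\Pi$ be the orthogonal projector onto
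it. Then $\Pi\one=0$ and $\mathrm{tr}\,\Pi=\|\Pi\|_F^2=r$, so
\begin{equation}
\label{eq:off}
  \sum_{i\neq k}\Pi_{ki}^2=r-\sum_k\Pi_{kk}^2\leq r-\frac{r^2}{K}
  =\frac{r(m+1)}{K}.
\end{equation}
We also use the identity $\sqrt{r(m+1)(K-1)}=r/\mu$.

\subsection{Two lemmas}

\begin{lemma}[Rigidity of affine readouts]
\label{lem:rigid}
Let $D$ be the affine readout given by $(C,b)$, and put $B=CA+b\one^\top$.
Suppose $\delta:=\delta_\Delta(A,D)<1$, and let $\varepsilon=\delta/(1-\delta)$.
After $B$ is multiplied by a suitable positive constant, for all $i\neq j$:

\emph{(a)} $1-12\varepsilon\leq B_{ii}-B_{ji}\leq1$;

\emph{(b)} $|B_{ik}-B_{jk}|\leq5\varepsilon$ for every $k\notin\{i,j\}$;

\emph{(c)} $\sum_{k\notin\{i,j\}}(|B_{ik}-B_{jk}|-\varepsilon)_+\leq8\varepsilon$.
\end{lemma}

\begin{proof}
For $p\in\Delta$ the readout maximizes the entries of $Bp$. By homogeneity,
$(Bp)_i\geq(Bp)_j$ whenever $p\geq0$ has top class $i$ and $\gamma(p)>\delta$.
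Taking $p=e_i$ shows that $g_{ij}:=B_{ii}-B_{ji}\geq0$. Let
$g=\max_{i\neq j}g_{ij}$.

Fix $i\neq j$ and a set $S$ of other classes. Write $f_k=B_{ik}-B_{jk}$ and
$f(S)=\sum_{k\in S}f_k$. For $t>\varepsilon(|S|+2)$, the vector
$\one_S+(1+t)e_i+e_j$ has margin $t/(|S|+2+t)>\delta$, as does the vector with
$i$ and $j$ exchanged. Hence
\[
  f(S)+(1+t)g_{ij}-g_{ji}\geq0\geq f(S)+g_{ij}-(1+t)g_{ji}.
\]
Letting $t$ decrease to $\varepsilon(|S|+2)$ gives
\begin{equation}
\label{eq:subset}
  |f(S)+g_{ij}-g_{ji}|\leq\varepsilon(|S|+2)\,g .
\end{equation}
If $g=0$, all rows of $B$ are equal, which contradicts $D(Ae_i)=\{i\}$ for all
$i$. So we may rescale to $g=1$.

With $S=\emptyset$, \eqref{eq:subset} gives $|g_{ij}-g_{ji}|\leq2\varepsilon$,
and therefore $|f(S)|\leq\varepsilon(|S|+4)$ for every $S$. Singletons give (b).
The two sets $\{k\neq i,j:f_k>\varepsilon\}$ and
$\{k\neq i,j:f_k<-\varepsilon\}$ give (c).

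For (a), part (b) shows $|g_{ij}-g_{il}|=|B_{li}-B_{ji}|\leq5\varepsilon$ for
$j,l\neq i$. Choose $(i,j)$ with $g_{ij}=1$. Then $g_{il}\geq1-5\varepsilon$.
For $k\neq i$, the chain $g_{ij},g_{ik},g_{ki},g_{kl}$ gives
$g_{kl}\geq1-(5+2+5)\varepsilon$.
\end{proof}

\begin{lemma}[Indistinguishable posteriors]
\label{lem:collide}
Let $v\neq0$ satisfy $Av=0$ and $\one^\top v=0$, and put
$\rho(v)=(\max_kv_k-\min_kv_k)/\|v\|_1$. Then every readout satisfies
$\delta_\Delta(A,D)\geq(1/\rho(v)+3)^{-1}$.
\end{lemma}

\begin{proof}
Scale $v$ so that its positive and negative parts $v^+,v^-$ each have sum $1$.
Let $v_i=a$ and $v_j=-b$ be its largest and smallest entries. Replacing $v$ by
$-v$ if necessary, assume $a\geq b$. Then $\rho:=\rho(v)=(a+b)/2$. Define
\[
  p=v^++\rho e_i+ae_j,\qquad p'=v^-+\rho e_i+ae_j .
\]
We have $p_i=a+\rho$, and all other entries of $p$ are at most $a$. Likewise
$p'_j=2\rho$, and all other entries of $p'$ are at most $\rho$. Both vectors
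have sum $1+\rho+a\leq1+3\rho$, and $Ap=Ap'$. After normalization they lie in
$\Delta$, have different top classes, and have margin at least $\rho/(1+3\rho)$.
The readout fails on one of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{(i)} Write $\alpha^{-1}A^\top A=I+\beta\one\one^\top+H$. Up to a positive
factor and a common shift, the correlation scores are $s+Hs$, and
$\|Hs\|_\infty\leq\|H\|_{\max}\|s\|_1$. The prediction is therefore unchanged
when $\gamma(s)>2\|H\|_{\max}$, and it is unchanged for all $s$ when $H=0$. This
proves the upper bound and the ``if'' statement.

For the lower bound, note that $\eta\leq1$ (let $\beta=0$ and
$\alpha\to\infty$), so we may assume $\delta:=\delta_\Delta(A,D_A)<1$.
Lemma~\ref{lem:rigid} applies to a positive multiple $B$ of $A^\top A$. Two
off-diagonal entries in one column differ by at most $5\varepsilon$. For
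off-diagonal entries $B_{ik},B_{jl}$ with $k\neq l$, compare each with
$B_{lk}=B_{kl}$ to see that they differ by at most $10\varepsilon$. So all
off-diagonal entries are within $5\varepsilon$ of one number $\beta$. By
Lemma~\ref{lem:rigid}(a),
\[
  \|B-I-\beta\one\one^\top\|_{\max}\leq17\varepsilon .
\]
Thus $\eta\leq17\delta/(1-\delta)$, which gives
$\delta\geq\eta/(17+\eta)\geq\eta/18$. When $\delta=0$, the display gives the
``only if'' statement.

\medskip
\emph{(ii)} We may assume $\delta:=\delta_\Delta(A,D)<1$, and $\delta>0$ by
Lemma~\ref{lem:collide}. Take $B$ and $\varepsilon$ from Lemma~\ref{lem:rigid}.
Let $c_k$ and $\sigma_k^2$ be the mean and variance of $B_{ik}$ for a uniformly
random $i\neq k$, and put $\sigma^2=K^{-1}\sum_k\sigma_k^2$.

\emph{Step 1 (low rank forces variance).} Since $B\Pi=0$ and $\Pi\one=0$,
\[
  0=\mathrm{tr}(B\Pi)=\sum_k\Pi_{kk}(B_{kk}-c_k)
    +\sum_k\sum_{i\neq k}\Pi_{ki}(B_{ik}-c_k).
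\]
The first sum is at least $r(1-12\varepsilon)$ by Lemma~\ref{lem:rigid}(a). By
Cauchy--Schwarz and \eqref{eq:off}, the second has absolute value at most
$\sqrt{r(m+1)/K}\cdot\sqrt{K(K-1)}\,\sigma=r\sigma/\mu$. Therefore
\begin{equation}
\label{eq:sigmalow}
  \sigma\geq\mu(1-12\varepsilon).
\end{equation}

\emph{Step 2 (rigidity limits variance).} Let $X_k=|B_{ik}-B_{jk}|$, with $i,j$
independent and uniform among the classes other than $k$. Then
$\E X_k^2=2\sigma_k^2$ and
\[
  \E X_k^4=2\,\E(B_{ik}-c_k)^4+6\sigma_k^4\geq8\sigma_k^4 .
\]
Since $X_k\leq5\varepsilon$,
\[
  2\sigma_k^2(4\sigma_k^2-\varepsilon^2)
  \leq\E\bigl[X_k^2(X_k+\varepsilon)(X_k-\varepsilon)\bigr]
  \leq150\,\varepsilon^3\,\E(X_k-\varepsilon)_+ .
\]
It follows that
$4\sigma_k^2\leq\varepsilon^2+300\,\varepsilon\,\E(X_k-\varepsilon)_+$. Indeed,
this is trivial if $4\sigma_k^2\leq\varepsilon^2$, and otherwise we divide by
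$2\sigma_k^2>\varepsilon^2/2$. Summing Lemma~\ref{lem:rigid}(c) over ordered
pairs gives
\[
  \frac1K\sum_k\E(X_k-\varepsilon)_+\leq\frac{8\varepsilon}{K-1}\leq8\varepsilon\mu ,
\]
because $\mu\geq1/(K-1)$. Hence $4\sigma^2\leq\varepsilon^2(1+2400\mu)$, and so
$2\sigma\leq\varepsilon(1+1200\mu)$.

\emph{Step 3 (conclusion).} With \eqref{eq:sigmalow} this yields
$2\mu\leq\varepsilon(1+1224\mu)$. Thus
$1/\delta=1+1/\varepsilon\leq1/(2\mu)+613$.

\medskip
\emph{(iii)} For real numbers $t_1\leq\dots\leq t_N$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:gini}
  \sum_{i,j}|t_i-t_j|=2\sum_l(2l-N-1)t_l
  \leq2\sqrt{\frac{N(N^2-1)}3}\;\Bigl(\sum_lt_l^2\Bigr)^{1/2}.
\end{equation}
Let $\rho$ be the maximum of $\rho(v)$ over $V\setminus\{0\}$, and put
$v^{ij}=\Pi(e_i-e_j)$. Summing over ordered pairs,
\[
  2Kr=\sum_{i\neq j}(v^{ij}_i-v^{ij}_j)\leq\rho\sum_{i\neq j}\|v^{ij}\|_1 .
\]
As $\Pi$ is positive semidefinite,
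$|v^{ij}_i|+|v^{ij}_j|\leq2(\Pi_{ii}+\Pi_{jj})$. These two coordinates therefore
contribute at most $4Kr$ to the last sum. For the others, apply \eqref{eq:gini}
with $N=K-1$, using $N(N^2-1)\leq K^2(K-1)$, and then Cauchy--Schwarz and
\eqref{eq:off}:
\[
  \sum_k\sum_{i,j\neq k}|\Pi_{ki}-\Pi_{kj}|
  \leq\frac{2K\sqrt{K-1}}{\sqrt3}\sum_k\Bigl(\sum_{i\neq k}\Pi_{ki}^2\Bigr)^{1/2}
  \leq\frac{2Kr}{\sqrt3\,\mu}.
\]
Thus $1/\rho\leq2+1/(\sqrt3\,\mu)$, and Lemma~\ref{lem:collide} completes the
proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}

\begin{proof}
Theorem~\ref{thm:main} gives $p\in\Delta$ with $\gamma(p)>t$ such that $D(Ap)$
is not the top class of $p$. Let the label have law $p$ at every input. The
population least-squares fit is the conditional mean $Ap$ of the target. Its
excess risk is $\max_cp_c-p_{D(Ap)}\geq\gamma(p)>t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: affine readouts}

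In both regimes the stated asymptotics of $\mu$ follow from its definition, and
$\mu\to0$. All the lower bounds thus follow from Theorem~\ref{thm:main}, and it
remains to give constructions. We use two classical facts. Paley's construction
gives a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$, and the
ratio of consecutive such primes tends to $1$.

\begin{proof}
Unit-norm targets of coherence $\nu=\max_{i\neq j}|\langle a_i,a_j\rangle|$ have
$\eta\leq\nu$. By Theorem~\ref{thm:main}(i) it suffices to obtain
$\nu=(1+o(1))\mu$.

\emph{Regime (b).} We use a Steiner frame \citep{fickus2012}. Let
$q\equiv3\pmod4$ be the largest prime with $q^2+q+1\leq m$, so that
$q\sim\sqrt m$. Index coordinates by the points of the projective plane of order
$q$. On each line place the $q+1$ normalized rows of a Hadamard matrix. Vectors
on one line are orthogonal, and vectors on different lines have inner product
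$\pm1/(q+1)$. There are $(q+1)(q^2+q+1)\sim m^{3/2}$ vectors, and we keep $K$ of
them.

\emph{Regime (a).} Choose a Hadamard order $h$ with $h^2\geq r+1$ and
$h^2\sim r$. The maximum number of mutually orthogonal Latin squares of order
$h$ tends to infinity with $h$ \citep{chowla1960}. Hence an $h^2$-element set
has $L\to\infty$ partitions into blocks of size $h$, such that blocks from
different partitions meet in exactly one point. Discard partitions so that also
$Lh^2=o(K)$. Placing normalized Hadamard rows on the blocks gives $L$
orthonormal bases of $\R^{h^2}$ with cross inner products $\pm1/h$
\citep{wocjan2005}. Their joint Gram matrix $\Gamma$ has eigenvalue $L$ with
multiplicity $h^2$, and its other eigenvalues are $0$.

In the manner of \citet{bukh2020}, let $T=\lfloor K/(Lh^2)\rfloor$ and
\[
  G=I-\frac{(\Gamma-I)\otimes\one_T\one_T^\top}{T(L-1)},
\]
extended by an identity block to size $K$. The numerator has eigenvalue $T(L-1)$
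with multiplicity $h^2$, and its other eigenvalues are $-T$ and $0$. So $G$ is
positive semidefinite of rank $K-h^2\leq m$, and $G=A^\top A$ for some
$A\in\R^{m\times K}$. Its diagonal entries are $1$, and its largest off-diagonal
entry in absolute value is $1/(hT(L-1))=(1+o(1))\sqrt r/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: the one-versus-one construction}

We need Talagrand's inequality in the following form, which follows from
\citet{bousquet2002}. Let $\xi_1,\dots,\xi_N$ be independent copies of a centred
random vector $\xi$ in a Euclidean space, with $\|\xi\|\leq b$ and
$\E\langle\theta,\xi\rangle^2\leq\sigma^2$ for all unit $\theta$. For $\ell>0$,
with probability at least $1-e^{-\ell}$,
\begin{equation}
\label{eq:talagrand}
  \Bigl\|\sum_k\xi_k\Bigr\|\leq
  C_0\Bigl(\sqrt{N\,\E\|\xi\|^2}+\sigma\sqrt{N\ell}+b\ell\Bigr),
\end{equation}
where $C_0$ is absolute. We also use a consequence of H\"older's inequality:
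\begin{equation}
\label{eq:holder}
  \E X^4\leq3(\E X^2)^2\quad\Longrightarrow\quad\E|X|\geq\sqrt{\E X^2/3}.
\end{equation}
All constants implied by $O(\cdot)$ below are absolute.

\begin{proof}
\emph{Step 0 (parameters and reduction).} Let $q$ be the least prime with
$3q^8\geq r+1$, and set
\begin{gather*}
  h=q^4,\qquad n=3h^2,\qquad L=\min\{q,\lfloor\sqrt{K/n}\rfloor\},\\
  \zeta=L^{-1/5},\qquad J=Ln,\qquad J'=\lceil\zeta J\rceil .
\end{gather*}
In regime (a) we have $n\sim r$ and $L\to\infty$. We will construct a list of
vectors $u_1,\dots,u_J,z_1,\dots,z_{J'}$ spanning $\R^n$ with the following
property.
\begin{quote}
$(*)$ The difference of any two vectors in the list is a linear combination of
the list with all coefficients at most $\tau:=(1+4\zeta)\,3h/J$ in absolute
value.
\end{quote}

To see that this suffices, assign vectors $w_1,\dots,w_K$ from the list to the
classes, using each at least $T=\lfloor K/(J+J')\rfloor$ times. Since
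$K\geq LJ$, we have $TJ\sim K$. The space
\[
  U=\Bigl\{f\in\R^K:\sum_kf_kw_k=0\Bigr\}
\]
has dimension $K-n\leq m$. Let $A\in\R^{m\times K}$ have row space $U$.

For $i<j$, split each coefficient in $(*)$ among $T$ copies to write
$w_i-w_j=\sum_kc_kw_k$ with $\|c\|_\infty\leq\tau/T$. Put $f^{ij}=e_i-e_j-c$ and
$f^{ji}=-f^{ij}$. These vectors lie in $U$, so $\langle f^{ij},s\rangle$ is a
linear function of $As$. Moreover
\[
  |\langle f^{ij},s\rangle-(s_i-s_j)|\leq(\tau/T)\|s\|_1 .
\]
Let $D$ return the class $i$ with $\langle f^{ij},s\rangle>0$ for all $j\neq i$
if there is one (it is then unique), and class $1$ otherwise. This is the top
class of $s$ whenever $\gamma(s)>\tau/T$. Hence
\[
  \delta(A,D)\leq\frac\tau T=(1+o(1))\frac{3h}K=(\sqrt3+o(1))\frac{\sqrt r}K .
\]

\emph{Step 1 (a random vector).} View $\R^n$ as $h^2$ blocks $\R^3$ indexed by
the points $P\in\mathbb F_q^4\times\mathbb F_q^4$, and write $u(P)$ for a block
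of $u$. Choose $F\in\mathbb F_q^{4\times4}$ and $g\in\mathbb F_q^4$
independently and uniformly, and let $S=\{(y,Fy+g):y\in\mathbb F_q^4\}$. Let the
blocks $u(P)$, $P\in S$, be independent and uniform on the unit sphere of
$\R^3$, and let the other blocks be zero. Given $F$, each point lies in $S$ with
probability $1/h$. Thus
\[
  \|u\|^2=h,\qquad\E\,uu^\top=I/(3h).
\]

There are $q^{20}$ possible supports, and two distinct ones share at most
$q^3=h/q$ points. If $S'$ has linear part $F'$ and $F-F'$ is invertible, then
$|S\cap S'|=1$. The determinant has degree $4$, so by the Schwartz--Zippel bound
$F-F'$ is singular with probability at most $4/q$. Finally, by Archimedes'
theorem, the inner product of a uniform point on the sphere with a fixed unit
vector is uniform on $[-1,1]$.

Call $y\in\R^n$ \emph{$\kappa$-representable} if there is a measurable function
$t$ with $|t|\leq\kappa$ and
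\[
  \bigl\|y-3h\,\E[t(u)u]\bigr\|=O(\sqrt{h/q}).
\]

\emph{Step 2 (differences are $1$-representable).} Fix possible values $u',u''$
of $u$ with distinct supports $S',S''$ and linear parts $F',F''$. Let
$\mathcal E$ be the event that $F-F'$ and $F-F''$ are both invertible. Its
probability is $\pi\geq1-8/q$. On $\mathcal E$, write $S\cap S'=\{P'\}$ and
$S\cap S''=\{P''\}$, and put
\[
  X'=\langle u(P'),u'(P')\rangle,\qquad X''=\langle u(P''),u''(P'')\rangle .
\]
Set $t(u)=\mathrm{sign}(X'-X'')$ if $\mathcal E$ holds and $P'\neq P''$, and
$t(u)=0$ otherwise.

Condition on a support of the first kind. Then $X''$ is uniform on $[-1,1]$ and
independent of $u(P')$, so the mean of $t(u)$ given $u(P')$ is $X'$.
Consequently
\[
  \E[t(u)u(P')\mid S]=\E[X'u(P')\mid S]=u'(P')/3 .
\]
In the same way $\E[t(u)u(P'')\mid S]=-u''(P'')/3$. Every other block of $t(u)u$
has conditional mean zero.

For $P\in S'\setminus S''$, the event $\mathcal E\cap\{P\in S\}$ has probability
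$\pi/h$, and on it $P'=P\neq P''$. The symmetric statement holds for
$P\in S''\setminus S'$. For $P\in S'\cap S''$, that event forces $P'=P''$ and
$t(u)=0$. So $3h\,\E[t(u)u]$ equals $\pi(u'-u'')$ outside $S'\cap S''$ and
vanishes on $S'\cap S''$. Its distance from $u'-u''$ is at most
$2\sqrt{h/q}+(8/q)\sqrt{2h}$, as required.

A single value $u'$ is also $1$-representable. Take $t(u)=X'$ when $F-F'$ is
invertible and $0$ otherwise. Then $3h\,\E[t(u)u]=\pi'u'$ with
$1-4/q\leq\pi'\leq1$.

\emph{Step 3 (auxiliary vectors).} These will absorb the approximation errors.
Let $\omega_1,\dots,\omega_{J'}$ be independent and uniform in $\{\pm1\}^n$. For
unit $\theta$, \eqref{eq:holder} gives
$\E|\langle\theta,\omega_l\rangle|\geq1/\sqrt3$. Symmetrization and contraction,
each costing a factor of $2$ \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991},
give
\[
  \E\sup_{\|\theta\|=1}\Bigl|\sum_l\bigl(|\langle\theta,\omega_l\rangle|
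  -\E|\langle\theta,\omega_l\rangle|\bigr)\Bigr|
  \leq4\,\E\Bigl\|\sum_l\omega_l\Bigr\|\leq4\sqrt{J'n}.
\]
This is $o(J')$, since $J'/n\geq L^{4/5}$. For large $L$ we can therefore fix
the signs so that $\sum_l|\langle\theta,\omega_l\rangle|\geq J'/2$ for every
unit $\theta$. Put $z_l=\zeta\omega_l/\sqrt h$. Comparing support functions
shows that the convex set
\[
  \mathcal Z'=\Bigl\{\sum_lc_lz_l:|c_l|\leq3h/J\Bigr\}
\]
contains the Euclidean ball of radius $\zeta^2\sqrt h$ about the origin. In
particular the $z_l$ span $\R^n$.

Each $z_l$ is $2\zeta$-representable. Indeed, fix $\omega\in\{\pm1\}^n$. Given
$S$, the variables $X_P=\langle u(P),\omega(P)\rangle/\sqrt3$, $P\in S$, are
independent and uniform on $[-1,1]$. By \eqref{eq:holder},
$a:=\E|\sum_{P\in S}X_P|\geq\sqrt h/3$. Rotational symmetry about $\omega(P)$
and exchangeability of the $X_P$ give, for $P\in S$,
\[
  \E[\mathrm{sign}\langle\omega,u\rangle\,u(P)\mid S]
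  =\frac ah\cdot\frac{\omega(P)}{\sqrt3}.
\]
Thus $3h\,\E[\mathrm{sign}\langle\omega,u\rangle\,u]=\sqrt3\,a\,\omega/h$.
Multiplying the sign by $\zeta\sqrt h/(\sqrt3\,a)\leq2\zeta$ represents
$\zeta\omega/\sqrt h$ exactly.

\emph{Step 4 (sampling).} Let $u_1,\dots,u_J$ be independent copies of $u$.
Since $J\leq3q^9$, two of them share a support with probability at most
$J^2/q^{20}=o(1)$.

Let $y$ be one of the vectors $u_i-u_j$ (with distinct supports), $u_i$, or
$z_l$, and let $t$ be its representing function. Condition on the at most two
samples that define $y$. Apply \eqref{eq:talagrand} to
$\xi_k=t(u_k)u_k-\E[t(u)u]$ over the remaining samples, with
\[
  \E\|\xi\|^2\leq h,\qquad b=2\sqrt h,\qquad\sigma^2=1/(3h),\qquad\ell=3\log J .
\]
Since $\log J=O(h^2)$ and $\log J=O(\sqrt J)$, the right side of
\eqref{eq:talagrand} is $O(\sqrt{Jh})$. Omitting two samples changes the mean of
the normalized sum below by $O(\sqrt h/J)$. Hence, with probability at least
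$1-J^{-3}$,
\begin{equation}
\label{eq:sample}
  \Bigl\|y-\frac{3h}J\sum_kt(u_k)u_k\Bigr\|
  =O\Bigl(\sqrt{h/q}+\frac{\sqrt h}J+h\sqrt{h/J}\Bigr)=O(\sqrt{h/L}),
\end{equation}
where the sum runs over the remaining samples, and we used $L\leq q$ and
$J=3Lh^2$. There are at most $3J^2$ choices of $y$. By a union bound we can fix
a sample with distinct supports for which \eqref{eq:sample} holds for all of
them.

\emph{Step 5 (verification of $(*)$).} Up to sign, a difference of two vectors
in the list is $u_i-u_j$, $u_i-z_l$, or $z_l-z_{l'}$. By \eqref{eq:sample}, it
equals a combination of the $u_k$ plus a remainder of norm $O(\sqrt{h/L})$. The
coefficients are at most $3h/J$ times $1$, $1+2\zeta$, or $4\zeta$,
respectively. Since $L^{-1/2}=\zeta^{5/2}=o(\zeta^2)$, the remainder lies in
$\mathcal Z'$ for large $L$. It is therefore a combination of the $z_l$ with
coefficients at most $3h/J$. This proves $(*)$.
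\end{proof}

\end{document}
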